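# Randomized confidence intervals with exactly the nominal coverage for bounded U-statistics and the area under the curve

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual confidence intervals for the area under the ROC curve (AUC) attain their level only asymptotically. We construct randomized intervals whose coverage probability *equals* the nominal level, for all sample sizes and all distributions with parameter in $(0,1)$. The construction applies to every multisample U-statistic with a kernel in $[0,1]$. For every data set and fixed kernel orders, its endpoints differ from the usual normal ones by $O(1/n)$ on average over the randomization, where $n$ is the smallest sample size. This order is optimal. The result covers differences of correlated AUCs and, given independent training sets, the expected AUC of an arbitrary learning algorithm. The general construction contains two constants that we do not evaluate; for a single AUC we give a construction without constants. In contrast, for the AUC of the true parameter of a logistic regression with at least two covariates and unknown design density, every confidence set with exactly the nominal coverage is uninformative.

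**Keywords** Area under the curve (AUC), nonparametric Behrens–Fisher problem, similar test, Stein's method, U-statistics
**2020 MSC** 62G15, 62G10, 62J12

## 1 Introduction

The AUC of a classifier is the probability that a case receives a higher score than a control, with ties counted one half. It is usually reported with the interval of DeLong et al. [5] and Sen [20]. This interval rests on a central limit theorem, as do the Brunner–Munzel test [3] and the recent intervals of Kampf et al. [11]. In small samples the error can be large. In one setting of [11, Table 1] with 20 observations, DeLong's 95% interval has coverage 0.79.

Kampf et al. ask for intervals that allow for random group sizes and that assess the learning algorithm rather than one fitted model. They suggest two definitions of the AUC of an algorithm: the average over independent repetitions, and the limit for an infinite sample [11, Section 6]. For logistic regression they prove asymptotically correct coverage of the limit.

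We ask for which of these targets the coverage error can be removed altogether, in both directions, while keeping the length of the normal interval. For a single AUC, this means finding an efficient, exactly similar test in the nonparametric Behrens–Fisher problem.

Several partial answers are known. Studentized permutation tests [17] are exact when both groups have the same distribution. Reducing the data to independent Bernoulli trials gives exact unbiased tests, an idea that goes back at least to Lehmann [13], but it loses efficiency. Concentration inequalities for U-statistics [10, 18] give conservative intervals that remain too long by a constant factor.

More is known for the mean of a bounded variable. Conservative intervals of asymptotically optimal length were found by Romano & Wolf [19]; see also [1, 15]. Gaffke's interval has both properties by Vlassis & Thomas [22] and Ming et al. [16]. Closest to our work is the preprint [12], where leave-one-out bets give exact coverage and asymptotically optimal length for a bounded mean.

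Results for means can be transferred to a U-statistic by cutting the data into blocks. This discards all comparisons between blocks. With blocks of length $b$, it typically moves the estimate by a random amount of order $(nb)^{-1/2}$, which is of order $1/n$ only if the number of blocks stays bounded.

We work with the complete U-statistic and obtain three results.

1. Every bounded U-statistic admits randomized confidence limits with exactly the nominal error probabilities. For fixed kernel orders their mean distance from the normal limits is $O(1/n)$ for every data set (Theorem 1). The kernel need not be monotone or nondegenerate. In particular, the theorem applies to the first definition of the AUC of an algorithm.
2. For a single AUC there is an explicit version without constants. It extends the randomized Clopper–Pearson interval (Theorem 2).
3. For the second definition no informative exact interval exists, even for logistic regression with two covariates (Theorem 3).

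Section 2 fixes the notation. The three theorems are stated in Sections 3, 4 and 5, and Section 6 discusses their limitations. The proofs are in the Appendix.

## 2 Preliminaries

Consider $d$ independent samples. The $r$-th consists of $n_r$ i.i.d. observations in an arbitrary measurable space. Fix orders $1\le k_r\le n_r$. A *tuple* $W$ is a set of indices containing $k_r$ indices from sample $r$, for each $r$.

Let $h$ be a measurable kernel with values in $[0,1]$, symmetric within each sample. Write $h(W)$ for its value at the observations indexed by $W$. Let $\mathbb E^*$ denote the average over a uniformly chosen tuple, with the data held fixed. The parameter, its U-statistic and our measure of sample size are
$$
\theta=\mathbb E\,h(W),\qquad \hat\theta=\mathbb E^*h(W),\qquad \varepsilon=\sum_{r=1}^d\frac{k_r^2}{n_r}.
$$
As standard error we use the infinitesimal jackknife (see [6]),
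$$
s=\|v\|,\qquad v_i=\mathbb E^*\big[(h(W)-\hat\theta)\mathbf 1_{\{i\in W\}}\big],
$$
where $i$ runs through all observations. The same quantities, computed after deleting the observations in $W$, are denoted by $\hat\theta_W$, $v_W$ and $s_W$. We put $v_{W,i}=0$ for $i\in W$.

For the AUC there are $n_0$ control scores and $n_1$ case scores, both orders are 1, and the kernel is
$$
\psi(x,y)=\mathbf 1_{\{x<y\}}+\tfrac12\mathbf 1_{\{x=y\}}.
$$
Then $s^2$ is DeLong's variance estimator with the denominators $n_r(n_r-1)$ replaced by $n_r^2$. The two standard errors differ by $O(\varepsilon^{3/2})$.

All our limits have the following form. Let $\gamma,a\in(0,1)$. For each tuple choose a bounded weight $\omega_W(a)>0$ that depends on the data only through the observations *outside* $W$, and put
$$
\tau_\gamma(a)=\gamma+\mathbb E^*\big[(h(W)-a)\,\omega_W(a)\big]. \tag{1}
$$
This is the leave-one-out device of Stein's method [4]; for means, compare [12]. By independence,
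$$
\mathbb E\,\tau_\gamma(a)=\gamma+(\theta-a)\,\mathbb E\,\mathbb E^*\omega_W(a). \tag{2}
$$

Call $\tau_\gamma$ *proper* if, for every data set, it is a continuous nonincreasing function from $(0,1)$ to $[0,1]$. Let $U$ be uniform on $(0,1)$ and independent of the data, and put
$$
L_\gamma=\sup\{a\in(0,1):\tau_\gamma(a)>U\},\qquad \sup\emptyset=0.
$$
If $\tau_\gamma$ is proper, then $\mathbb P(L_\gamma>a\mid\text{data})=\tau_\gamma(a)$, and $L_\gamma$ has no atom in $(0,1)$. By (2),
$$
\operatorname{sign}\big(\mathbb P(L_\gamma>a)-\gamma\big)=\operatorname{sign}(\theta-a),\qquad 0<a<1. \tag{3}
$$
So the test that rejects $\theta\le a$ when $L_\gamma>a$ is similar and strictly unbiased. The difficulty is to find weights for which $\tau_\gamma$ is proper and also close to the indicator of the normal test.

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $z=\Phi^{-1}(1-\gamma)$.

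## 3 Theoretical results

Let
$$
f(w)=\frac{\min\{\gamma\Phi(w),\,(1-\gamma)(1-\Phi(w))\}}{\varphi(w)}
$$
be the solution of Stein's equation for a half-line [4]. Let $\kappa(t)=e^{-t}/(1+e^{-t})^2$ be the logistic density. Given constants $c,M\ge1$, put
$$
\delta=c\,\varepsilon,\qquad \sigma(v)=M\delta+\sqrt{M^2\delta^2+\|v\|^2},\qquad
F(x,\sigma)=\frac1\sigma\int f\Big(\frac{x-\delta t}{\sigma}\Big)\kappa(t)\,dt .
$$
We use (1) with
$$
\omega_W(a)=\begin{cases}F\big(\hat\theta_W-a,\sigma(v_W)\big)&\text{if }\varepsilon\le1/4,\\[2pt]
\min\{\gamma/a,\,(1-\gamma)/(1-a)\}&\text{if }\varepsilon>1/4.\end{cases} \tag{4}
$$

**Theorem 1.** *For every $\alpha\in(0,1)$ there are constants $c$, $M$ and $C_\alpha$, depending only on $\alpha$, such that the following holds for all $d$, all sample sizes and orders, all kernels with values in $[0,1]$, and $\gamma\in\{\alpha/2,1-\alpha/2\}$.*

*(i) The function $\tau_\gamma$ is proper, so (3) holds. Moreover, $L_{\alpha/2}\le L_{1-\alpha/2}$.*

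*(ii) For all distributions with $0<\theta<1$,*
$$
\mathbb P(\theta<L_{\alpha/2})=\mathbb P(\theta>L_{1-\alpha/2})=\frac\alpha2,\qquad
\mathbb P\big(L_{\alpha/2}\le\theta\le L_{1-\alpha/2}\big)=1-\alpha .
$$

*(iii) For every data set,*
$$
\mathbb E\Big[\,\big|L_\gamma-(\hat\theta-zs)\big|\;\Big|\;\mathrm{data}\Big]\le C_\alpha\,\varepsilon .
$$

The theorem is proved in Appendix A. For a fixed nondegenerate problem with comparable sample sizes, $s$ has order $n^{-1/2}$ and $\varepsilon$ has order $n^{-1}$. The interval is then asymptotically equivalent to the normal one.

We apply the theorem to two models. In both, the test set is an i.i.d. sample of covariates and binary labels, so the group sizes $n_0$ and $n_1$ are random.

**Model 1.** The score function is fixed, or it is fitted on independent data on which we condition. The target is its AUC, and $\varepsilon=1/n_0+1/n_1$.

**Model 2.** There are $n_2$ i.i.d. training sets, including any random seeds, independent of the test set. A measurable algorithm turns a training set $D$ into a score function $S_D$. The target is the expected AUC of $S_D$.

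In Model 2 the training sets form a third sample, as the readers do in multi-reader studies [8]. The kernel is $\psi(S_D(x),S_D(x'))$, and $\varepsilon=1/n_0+1/n_1+1/n_2$.

**Corollary 1.** *Under Model 1 or Model 2, suppose the target lies in $(0,1)$, and set $\tau_\gamma\equiv\gamma$ if a group is empty. Then $[L_{\alpha/2},L_{1-\alpha/2}]$ has coverage exactly $1-\alpha$, both conditionally on the group sizes and unconditionally. If both groups are nonempty, Theorem 1(iii) holds. After an affine change of scale, the same is true for the difference of two such targets on a common test set, provided it lies in $(-1,1)$.*

This follows by conditioning on the test labels. For a difference one uses the kernel $(1+h_1-h_2)/2$. In particular, we obtain an exactly similar version of DeLong's test for two correlated AUCs.

Neither the randomization nor the order of the bound in (iii) can be avoided.

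**Proposition 1.** *Fix $n_0,n_1\ge1$. Suppose a lower limit $L$ for the AUC satisfies $\mathbb P(L>\theta)=\alpha/2$ for all score distributions with $0<\theta<1$. Then $L$ is not a function of the data alone. Moreover, there is a data set with $\hat\theta=1$ and $s=0$ for which $\mathbb E[|L-1|\mid\mathrm{data}]\ge(1-\alpha)\varepsilon/4$.*

## 4 An explicit interval for a single AUC

Let $h=\psi$ and $m=\min(n_0,n_1)\ge1$. After deleting a control–case pair $W$, choose disjoint pairs $W_2,\dots,W_m$ uniformly from the remaining observations. Put
$$
P_W(\lambda)=\mathbb E^*\Big[\prod_{k=2}^m\big(1+\lambda(h(W_k)-a)\big)\,\Big|\,W\Big].
$$
This is the capital of a constant bet [23], averaged over all pairings. Define
$$
J_W^-=m\int_{-1/(1-a)}^0P_W(\lambda)\,d\lambda,\qquad J_W^+=m\int_0^{1/a}P_W(\lambda)\,d\lambda ,
$$
and use (1) with
$$
\omega_W(a)=\min\big\{(1-\gamma)J_W^-,\ \gamma J_W^+\big\}. \tag{5}
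$$

**Theorem 2.** *With the weights (5), $\tau_\gamma$ is proper for every $\gamma\in(0,1)$ and is nondecreasing in $\gamma$. Hence (3) and Theorem 1(ii) hold at all levels, with or without ties. There is an absolute constant $C$ such that, for every data set and every $t\ge0$,*
$$
\mathbb P\Big(\big|L_\gamma-(\hat\theta-zs)\big|>\frac{C(1+z^2)+t}{m}\;\Big|\;\mathrm{data}\Big)\le2e^{-t}.
$$

The proof is in Appendix B.

Suppose that every member of the smaller group lies strictly above or strictly below the whole other group. Then formula (16) below shows that $L_\gamma$ is the randomized binomial limit of Stevens [21]. In particular, perfectly separated data give $L_\gamma=\min\{1,(\gamma/U)^{1/m}\}$, whereas DeLong's interval always collapses to the point 1.

No enumeration of pairings is needed. With $n=\max(n_0,n_1)$ and no ties,
$$
P_W(\lambda)=\sum_{k=0}^{m-1}\frac{r_k\,\lambda^k(1-\lambda a)^{m-1-k}}{(n-1)(n-2)\cdots(n-k)},
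$$
where $r_k$ counts the sets of $k$ disjoint concordant pairs outside $W$. To compute these numbers, start from $(r_0,r_1,\dots)=(1,0,\dots)$ and visit the remaining cases in increasing order. A case with $b$ remaining controls below it replaces each $r_k$ by $r_k+(b-k+1)r_{k-1}$.

## 5 The AUC of the true parameter in logistic regression

Let $(X_j,I_j)$, $j=1,\dots,n$, be i.i.d., where $X_j$ has the distribution $q$ on $\mathbb R^p$ and
$$
\mathbb P(I_j=1\mid X_j=x)=\eta_\beta(x)=\frac{e^{\beta^Tx}}{1+e^{\beta^Tx}}.
$$
Here $n$ counts all observations, however they are divided between training and testing. The target called $A_2$ in [11] is
$$
A_2(\beta,q)=\mathbb E\big[\psi(\beta^TX_1,\beta^TX_2)\mid I_1=0,\ I_2=1\big].
$$
Let $\mathcal Q$ be the class of distributions with a bounded, compactly supported Lebesgue density. These satisfy the design assumptions of [11].

**Theorem 3.** *Let $p\ge2$, $n\ge1$ and $a\in(1/2,1)$. Suppose a randomized test has rejection probability exactly $\gamma$ whenever $q\in\mathcal Q$ and $A_2(\beta,q)=a$. Then its rejection probability is $\gamma$ for every $\beta$ and every $q$ with a Lebesgue density.*

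The proof is in Appendix C. Applying the theorem for each $a$ and integrating over $a$ gives the following consequence.

**Corollary 2.** *Let $p\ge2$. Suppose a jointly measurable randomized confidence set for $A_2$ has coverage exactly $1-\alpha$ for all $\beta\ne0$ and $q\in\mathcal Q$. Then it contains each $a\in(1/2,1)$ with probability $1-\alpha$, whatever the true value is. Its expected length is at least $(1-\alpha)/2$ for every $n$.*

## 6 Discussion and outlook

The two definitions of the AUC of an algorithm behave differently in finite samples. The average over training sets of a given size admits exact intervals for every algorithm, and they are close to the normal ones when there are many training sets. The limit admits no informative exact interval even in a correctly specified logistic model. Theorem 3 concerns equality of the coverage only; it does not exclude conservative or asymptotic intervals.

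The positive results have limitations. We have not evaluated $c$ and $M$, and the values implicit in the proof will be large. So Theorem 1 shows what is attainable, while only Theorem 2 is ready for use. We report no simulations. In Model 2 the bound contains $1/n_2$, so it gives no useful control of the length when there is a single training set. Finally, as with randomized binomial intervals, extreme values of $U$ can produce a degenerate interval.

Two questions remain open here. Is there a construction without constants for the difference of correlated AUCs? The proof of Theorem 2 uses the ordering of the scores and does not extend to it. And can $k_r^2/n_r$ be replaced by $k_r/n_r$ in Theorem 1? That would matter when all overlapping training sets are used.

## A Proofs for Section 3

Put $T=(\hat\theta,v)$ and $T_W=(\hat\theta_W,v_W)$. We first describe the effect of deleting a tuple.

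**Lemma 1.** *Let $\varepsilon\le1/4$. For every data set, $\mathbb E^*[h(W)-\hat\theta_W]=0$ and, with an absolute constant $C$,*
$$
\|T_W-T\|\le C\varepsilon,\qquad \mathbb E^*\|T_W-T\|^2\le C\varepsilon(s+\varepsilon)^2,
$$
$$
\big\|\mathbb E^*\big[(h(W)-\hat\theta_W)(T_W-T)\big]+(s^2,0)\big\|\le C\varepsilon(s+\varepsilon).
$$

**Proof of Lemma 1.** Write $\tilde h=h(W)-\hat\theta$, $N_i=\mathbf 1_{\{i\in W\}}$ and $\mu_i=\mathbb E^*N_i$. Then
$$
|v_i|\le\mu_i\le\varepsilon,\qquad \|\mu\|^2=\langle\mu,N\rangle=\varepsilon,\qquad \mathbb E^*N_iN_j\le\mu_i\mu_j\quad(i\ne j).
$$
The covariance matrix of $N$ has norm at most $\max_r k_r/n_r$. So $\mathbb E^*NN^T$ has norm at most $2\varepsilon$, and for every function $\xi$ of $W$,
$$
\|\mathbb E^*[\xi N]\|^2\le2\varepsilon\,\mathbb E^*\xi^2,\qquad \mathbb E^*\langle v,N\rangle^2\le2\varepsilon s^2,\qquad s^2\le2\varepsilon\hat\theta(1-\hat\theta). \tag{6}
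$$
These bounds hold for all $\varepsilon$.

If $S$ is a subset of a tuple, then $|W\cap S|$ has mean at most $\varepsilon$ and second factorial moment at most $\varepsilon^2$. Therefore
$$
\mathbb E^*\big[\tilde h\,\mathbf 1_{\{W\cap S\ne\emptyset\}}\big]=\sum_{j\in S}v_j+O(\varepsilon^2). \tag{7}
$$

Let $W'$ be an independent tuple. Primes refer to $W'$, and $\mathbb E'$ averages over $W'$ only. The probability $\varrho$ that $W'$ misses $W$ does not depend on $W$, and $\varrho\ge1-\varepsilon$. Put $\Delta=\hat\theta_W-\hat\theta$. By symmetry $\mathbb E^*\Delta=0$, and (7) gives
$$
\varrho\Delta=-\langle v,N\rangle+O(\varepsilon^2).
$$
Hence $|\Delta|\le C\varepsilon$ and $\mathbb E^*\Delta^2\le C(\varepsilon s^2+\varepsilon^4)$. Since $\mathbb E^*[\tilde h\langle v,N\rangle]=s^2\le\varepsilon$, we also get $\mathbb E^*[(\tilde h-\Delta)\Delta]=-s^2+O(\varepsilon^2)$. This settles the first coordinate.

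For the other coordinates put
$$
e_i=\mathbb E'\big[\tilde h'N_i'\,\mathbf 1_{\{W\cap(W'\setminus\{i\})\ne\emptyset\}}\big],\qquad \nu_i=\mathbb E'\big[N_i'\,\mathbf 1_{\{W\cap W'=\emptyset\}}\big].
$$
Then $|e_i|\le\varepsilon\mu_i$ and $0\le\nu_i\le\mu_i$. By definition, $\varrho\,v_{W,i}=(1-N_i)(v_i-e_i)-\Delta\nu_i$, that is,
$$
\varrho\,(v_{W,i}-v_i)=(1-\varrho)v_i-N_iv_i-\Delta\nu_i+N_ie_i-e_i. \tag{8}
$$
The five vectors on the right have norms at most $\varepsilon s$, $\varepsilon$, $\sqrt\varepsilon|\Delta|$, $\varepsilon^{3/2}$ and $\varepsilon^{3/2}$. The second has mean square norm at most $\varepsilon s^2$. This gives the first two inequalities.

For the third, multiply (8) by $\tilde h-\Delta\in[-1,1]$ and average. The first four terms contribute vectors of norms at most $\varepsilon s$, $\varepsilon s$, $C\varepsilon(s+\varepsilon)$ and $\varepsilon^{5/2}$. Also $\|\mathbb E^*[\Delta e]\|\le C\varepsilon^{5/2}$. Finally, (7) with $S=W'\setminus\{i\}$ yields
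$$
\mathbb E^*[\tilde he_i]=\mathbb E'\big[\tilde h'\langle v,N'\rangle N_i'\big]-v_i^2+O(\varepsilon^2\mu_i).
$$
By (6), this vector has norm at most $3\varepsilon s+C\varepsilon^{5/2}$. $\square$

**Proof of Theorem 1.** Part (ii) follows from (i). If $\varepsilon>1/4$, then
$$
\tau_\gamma(a)=\hat\theta\min\{1,\gamma/a\}+(1-\hat\theta)\frac{(\gamma-a)_+}{1-a}.
$$
This is proper and nondecreasing in $\gamma$, and (iii) follows from $1+|z|s\le C_\alpha\varepsilon$.

So let $\varepsilon\le1/4$ and fix the data. Write $\langle w\rangle=1+|w|$. Constants, including those in $\asymp$ and $O(\cdot)$, may depend on $\alpha$ and, once it has been chosen, on $M$. They never depend on $c$.

*Step 1: the function $f$.* Let $R(w)=\int_0^\infty e^{-wt-t^2/2}\,dt$ be Mills' ratio. Then $f(w)=\gamma R(-w)$ for $w\le z$ and $f(w)=(1-\gamma)R(w)$ for $w\ge z$. We have $R'=wR-1$, and $(-1)^jR^{(j)}(w)\asymp\langle w\rangle^{-1-j}$ for $w\ge-|z|$. It follows that $G_\gamma(w)=\gamma+wf(w)$ is a continuous distribution function. Its density $g$ satisfies, for $w\ne z$,
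$$
f'=G_\gamma-\mathbf 1_{(z,\infty)},\qquad g=f''\asymp\langle w\rangle^{-3},\qquad |g^{(j)}|\le C_j\langle w\rangle^{-3-j},\qquad 2f'+wg=g'. \tag{9}
$$
The derivative of $G_\gamma(w)$ in $\gamma$ is $-R'(-w)$ for $w<z$ and $-R'(w)$ for $w>z$. Hence
$$
G_{1-\alpha/2}(w)-G_{\alpha/2}(w)\asymp\langle w\rangle^{-2}.
$$

*Step 2: a reference function.* Put $\kappa_1(t)=\int_t^\infty u\kappa(u)\,du$. We use
$$
\kappa(t)\asymp e^{-|t|},\qquad |\kappa'|\le\kappa,\qquad \kappa_1>0,\qquad \kappa_1(t)+|\kappa_1'(t)|\le C\langle t\rangle e^{-|t|}.
$$
With $w_t=(x-\delta t)/\sigma$, integration by parts gives
$$
\Gamma(x,\sigma):=\gamma+xF(x,\sigma)=\int G_\gamma(w_t)\kappa(t)\,dt-\frac{\delta^2}{\sigma^2}\int f'(w_t)\kappa_1(t)\,dt .
$$
Formula (1) defines $\tau_\gamma(a)$ for all real $a$. With $x_W=\hat\theta_W-a$ and $\sigma_W=\sigma(v_W)$ it reads
$$
\tau_\gamma(a)=\mathbb E^*\big[\Gamma(x_W,\sigma_W)+(h(W)-\hat\theta_W)F(x_W,\sigma_W)\big]. \tag{10}
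$$

Now take $x=\hat\theta-a$ and $\sigma=\sigma(v)$. Put $\ell_1=(s^2\kappa+\delta^2\kappa_1)/\sigma^2$ and $\ell_0=\kappa-\ell_1$. We shall compare $\tau_\gamma$ with
$$
\tau^0_\gamma(a)=\Gamma(x,\sigma)-s^2\partial_xF(x,\sigma)=\int G_\gamma(w_t)\ell_0(t)\,dt+\int\mathbf 1_{\{w_t>z\}}\ell_1(t)\,dt .
$$
Both functions tend to 1 as $a\to-\infty$ and to 0 as $a\to\infty$.

Since $M\delta\le\sigma-s\le2M\delta$,
$$
\frac{M\delta}{\sigma}\le1-\frac{s^2}{\sigma^2}\le\frac{4M\delta}{\sigma},\qquad \sigma^2\le2s^2+8M^2\delta^2 . \tag{11}
$$
Also $\sigma\ge2\delta$, so $\langle w_t\rangle/\langle x/\sigma\rangle$ lies between $1/\langle t\rangle$ and $\langle t\rangle$. For a function $\chi(w)\asymp\langle w\rangle^{-j}$ we therefore get
$$
\int\chi(w_t)\ell_0(t)\,dt\ge\Big(\frac MC-C\Big)\frac\delta\sigma\langle x/\sigma\rangle^{-j},
$$
with $C$ independent of $M$. Fix $M$ so large that
$$
\int\chi(w_t)\ell_0(t)\,dt\ge\frac\delta\sigma\langle x/\sigma\rangle^{-j} \tag{12}
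$$
for the two densities $g$, with $j=3$, and for $G_{1-\alpha/2}-G_{\alpha/2}$, with $j=2$.

Put $y=x-z\sigma$, so that $\langle y/\sigma\rangle\asymp\langle x/\sigma\rangle$, and define
$$
D=D(y,\sigma)=\frac{\delta}{\sigma^2}\langle y/\sigma\rangle^{-3}+\frac1\delta e^{-|y|/\delta}.
$$
We claim that
$$
-\frac{d}{da}\tau^0_\gamma(a)=\frac1\sigma\int g(w_t)\ell_0(t)\,dt+\frac1\delta\,\ell_1(y/\delta)\asymp D . \tag{13}
$$
Indeed, the values of $\kappa$, $\kappa_1$ and $|\kappa_1'|$ at $y/\delta$ are at most $C\langle y/\sigma\rangle^{-3}$. Together with (11), this gives the upper bound. The lower bound follows from (12) and
$$
\frac1\delta e^{-|y|/\delta}\le C\,\frac{s^2+\delta^2}{\sigma^2\delta}\,\kappa(y/\delta)\le\frac C\delta\,\ell_1(y/\delta).
$$

*Step 3: bounds on derivatives.* Regard $\Psi=\partial_x\Gamma$ and $Q=\partial_xF$ as functions of $(y,\sigma)$, with $\sigma\ge2\delta$. For $k\in\{\kappa,\kappa_1\}$ and a function $\chi(u)$ that is smooth except for a possible jump at 0, write
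$$
[\chi]_k=\frac1\sigma\int\chi\Big(\frac{y-\delta t}{\sigma}\Big)k(t)\,dt .
$$
For the functions used below,
$$
\partial_\sigma[\chi]_k=-\frac{[\chi+u\chi']_k}{\sigma},\qquad
\partial_y[\chi]_k=\frac{[\chi']_k}{\sigma}+\frac{\chi(0+)-\chi(0-)}{\sigma\delta}\,k(y/\delta).
$$
Put $\tilde g(u)=g(z+u)$. These rules and (9) give
$$
\Psi=[\tilde g]_\kappa-\frac{\delta^2}{\sigma^2}[\tilde g]_{\kappa_1}+\frac{\delta}{\sigma^2}\kappa_1(y/\delta),
$$
$$
\partial_yQ=\frac{[\tilde g]_\kappa-\delta^{-1}\kappa(y/\delta)}{\sigma^2},\qquad
\partial_\sigma Q=-\frac{[\tilde g'-z\tilde g]_\kappa}{\sigma^2}.
$$
For $\chi\in\{\tilde g,\tilde g'\}$, the functions $\chi$, $\chi'$ and $u\chi'$ are $O(\langle u\rangle^{-3})$. Hence
$$
|[\chi]_k|\le\frac{C\sigma D}{\delta},\qquad \|\nabla[\chi]_\kappa\|\le\frac{CD}\delta,\qquad \frac{\delta^2}{\sigma^2}\|\nabla[\chi]_{\kappa_1}\|\le\frac{CD}\delta .
$$
Inserting these bounds yields
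$$
\|\nabla\Psi\|\le\frac{CD}{\delta},\qquad \|\nabla Q\|\le\frac{CD}{\sigma\delta},\qquad \|\nabla^2Q\|\le\frac{CD}{\sigma^2\delta}. \tag{14}
$$
The map $v\mapsto\sigma(v)$ has gradient of norm at most 1 and Hessian of operator norm at most $2/\sigma$. So (14) remains true when $\Psi$ and $Q$ are regarded as functions of $T=(\hat\theta,v)$, through $y=\hat\theta-a-z\sigma(v)$ and $\sigma=\sigma(v)$.

*Step 4: properness and part (iii).* For large $c$, Lemma 1 gives $\|T_W-T\|\le\delta$. Along the segment from $T$ to $T_W$, both $\sigma$ and $D$ then change by bounded factors. By (10),
$$
-\tau_\gamma'(a)=\mathbb E^*\big[\Psi(T_W)+(h(W)-\hat\theta_W)Q(T_W)\big].
$$
Apply the mean value theorem to $\Psi$, and expand $Q$ at $T$ with a second-order remainder. Lemma 1, (14) and $s+\varepsilon\le\sigma$ give
$$
-\tau_\gamma'(a)=\Psi(T)-s^2\partial_yQ(T)+O\Big(\frac{\varepsilon D}{\delta}\Big)=-\frac d{da}\tau^0_\gamma(a)+O(D/c). \tag{15}
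$$
By (13), for large $c$ we have $0<-\tau_\gamma'\le CD$ on the whole real line. In view of its limits at $\pm\infty$, the function $\tau_\gamma$ is proper.

Given the data, $L_\gamma$ is the projection onto $[0,1]$ of a variable with density $-\tau_\gamma'$. That variable has mean distance at most $C\int|y|D\,dy\le C\delta$ from $\hat\theta-z\sigma$. Moreover, $|\sigma-s|\le2M\delta$, and by the last bound in (6), $\hat\theta-zs$ lies within $z^2\varepsilon/2$ of $[0,1]$. This proves (iii).

*Step 5: the order of the limits.* Let $y_1<y_2$ be the values of $y$ for $\gamma=\alpha/2$ and $\gamma=1-\alpha/2$, and put
$$
E=\frac\delta\sigma\langle x/\sigma\rangle^{-2}+e^{-|y_1|/\delta}+e^{-|y_2|/\delta}.
$$
Integrating (15) over the half-line on which $|y|$ increases gives $|\tau_\gamma-\tau^0_\gamma|\le CE/c$ for both values of $\gamma$.

On the other hand, $\ell_1\ge\kappa/C$ by (11), and $(y_2-y_1)/\delta\ge2|z|$. With (12) we obtain
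$$
\tau^0_{1-\alpha/2}-\tau^0_{\alpha/2}\ge\frac\delta\sigma\langle x/\sigma\rangle^{-2}+\int_{y_1/\delta}^{y_2/\delta}\ell_1(t)\,dt\ge\frac EC .
$$
For large $c$ it follows that $\tau_{\alpha/2}\le\tau_{1-\alpha/2}$, and hence $L_{\alpha/2}\le L_{1-\alpha/2}$. $\square$

**Proof of Proposition 1.** By symmetry let $m=n_1\le n_0$. Give all controls the score $1/2$, and let the case scores be Bernoulli with parameter $\theta$. The AUC is then $\theta$. If $L$ were a function of the data, $\mathbb P(L>\theta)$ would tend to 0 or 1 as $\theta\downarrow0$, a contradiction.

The data set in which all cases have score 1 has probability $\theta^m$. Take $\theta=\alpha^{1/m}$. Given this data set, $L>\theta$ then has probability at most $1/2$. So the conditional mean of $|L-1|$ is at least
$$
\frac{1-\alpha^{1/m}}2\ge\frac{1-\alpha}{2m}\ge\frac{(1-\alpha)\varepsilon}4. \qquad\square
$$

## B Proof for Section 4

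We use the monotone column permanent theorem of Brändén, Haglund, Visontai & Wagner [2]: *if every column of a real square matrix $(a_{ij})$ is weakly decreasing, then the polynomial $t\mapsto\operatorname{per}(t+a_{ij})$ has only real zeros.*

The next lemma combines a logarithmic inequality of the kind used in [7] with the signed-root bound for gamma tails, see [9]. We include both arguments.

**Lemma 2.** *Let $a\in(0,1)$, let $x_1,x_2,\dots\in[0,1]$ be finitely many numbers, and put*
$$
P(\lambda)=\prod_k(1+\lambda(x_k-a)),\qquad S=\sum_k(x_k-a),\qquad V=\sum_k(x_k-a)^2 .
$$
*If $\int_{-1/(1-a)}^0P=\gamma\int_{-1/(1-a)}^{1/a}P$, then $|S-z\sqrt{V+1}|\le1+z^2/2$.*

**Proof of Lemma 2.** The function
$$
r(u)=\frac{u-\log(1+u)}{u^2}=\int_0^1\frac{t}{1+tu}\,dt
$$
decreases on $(-1,\infty)$. Since $x_k-a\ge-1$, it follows that $P(\lambda)\ge e^{\lambda(S+V)}(1-\lambda)^V$ for $0<\lambda<1$. The reverse inequality holds for $-1/(1-a)<\lambda<0$. Let $Z$ be gamma distributed with shape $\nu=V+1$ and scale 1. Integration, and the same argument with all signs reversed, give
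$$
\gamma\le\mathbb P(Z\ge V+S),\qquad 1-\gamma\le\mathbb P(Z\ge V-S).
$$
Each bound is trivial if its threshold is not positive. It suffices to show that
$$
\mathbb P\big(Z\ge\nu+t\sqrt\nu+t^2/2\big)\le1-\Phi(t)\qquad\text{for all real }t,
$$
and to use this with $t=z$ and $t=-z$.

Write $Z=\nu(1+u)$ and $\zeta=u\sqrt{2r(u)}$, which increases with $u$. The density of $\zeta$ is proportional to $e^{-\nu\zeta^2/2}\sqrt{r(u)}$. The last factor decreases, so $\mathbb P(\sqrt\nu\,\zeta\ge t)\le1-\Phi(t)$. Put $b=t/\sqrt\nu$. At $u=b+b^2/2$ we have
$$
\zeta^2-b^2=2\big(b-\log(1+b+b^2/2)\big),
$$
which has the sign of $b$. Hence $\zeta\ge b$ there, and the claim follows. $\square$

**Proof of Theorem 2.** Fix the data. Let $W_1,\dots,W_m$ be uniformly chosen disjoint pairs. Given these, let $\xi_k$ be independent Bernoulli variables with means $h(W_k)$. Put $H=\sum_k\xi_k$ and $H'=H-\xi_1$. The star now refers to all of this auxiliary randomness.

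*Step 1: a formula for $\tau_\gamma$.* Let $\pi_j$ and $\pi_j'$ be the point probabilities of the binomial distributions with parameters $(m,a)$ and $(m-1,a)$, and put $B_j=\sum_{i\ge j}\pi_i$. Substituting $t=a+\lambda a(1-a)$ turns $J^\pm_{W_1}$ into averages of beta integrals:
$$
a(1-a)J^-_{W_1}=\mathbb E^*\Big[\frac{B_{H'+1}}{\pi'_{H'}}\Bigm|W_1\Big],\qquad
a(1-a)J^+_{W_1}=\mathbb E^*\Big[\frac{1-B_{H'+1}}{\pi'_{H'}}\Bigm|W_1\Big].
$$
Thus $K_W(a)=J_W^-/(J_W^-+J_W^+)$ is a weighted mean of $B_1,\dots,B_m$. It is a continuous rational function on $(0,1)$, with limits 0 and 1 at the endpoints.

The derivative in $\lambda$ of $\mathbb E^*\prod_{k=1}^m(1+\lambda(h(W_k)-a))$ is $m\,\mathbb E^*[(h(W)-a)P_W(\lambda)]$. Therefore
$$
\mathbb E^*[(h(W)-a)J_W^+]=\frac{\mathbb P^*(H=m)}{a^m}-1,\qquad
\mathbb E^*[(h(W)-a)J_W^-]=1-\frac{\mathbb P^*(H=0)}{(1-a)^m}.
$$

Let $\chi=\mathbf 1_{\{K_{W_1}(a)<\gamma\}}$. For $j$ with $\mathbb P^*(H=j)>0$ put
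$$
p_j=\mathbb E^*[\chi\mid\xi_1=1,H=j],\qquad q_j=\mathbb E^*[\chi\mid\xi_1=0,H=j],
$$
with the conventions $p_0=0$ and $q_m=1$. In (1), replace $h(W_1)$ by $\xi_1$ and write
$$
\omega_{W_1}=\gamma J^+_{W_1}-\chi\big(\gamma J^+_{W_1}-(1-\gamma)J^-_{W_1}\big).
$$
Use $\mathbb P^*(\xi_1=1\mid H=j)=j/m$, together with $a\pi'_{j-1}=j\pi_j/m$ and $(1-a)\pi_j'=(m-j)\pi_j/m$. This gives
$$
\tau_\gamma(a)=\sum_j\mathbb P^*(H=j)\Big(p_j+(q_j-p_j)\frac{\gamma-B_{j+1}}{\pi_j}\Big). \tag{16}
$$

*Step 2: $p_j\le q_j$.* This is clear for $j=0$ and $j=m$. Otherwise, by exchangeability, $p_j-q_j$ is a positive multiple of
$$
\mathbb E^*\big[\chi\cdot(h(W_1)-h(W_2))\,\mathbf 1_{\{\xi_3+\dots+\xi_m=j-1\}}\big].
$$
Condition on $(W_k,\xi_k)_{k\ge3}$ and on the four observations in $W_1\cup W_2$. Two independent fair choices remain: whether $W_1$ receives the lower control, and whether it receives the higher case. The difference $h(W_1)-h(W_2)$ is nondecreasing in both choices and has mean zero.

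All factors in $P_W(\lambda)$ are nonnegative on the range of integration. So $\gamma J_W^+-(1-\gamma)J_W^-$ is nondecreasing in each kernel value outside $W$. Deleting a lower control or a higher case can only decrease these values, and hence $\chi$ is nonincreasing in both choices. Chebyshev's association inequality, applied to each choice in turn, shows that the conditional expectation is at most zero.

*Step 3: properness.* The quantity
$$
\frac{\gamma-B_{j+1}}{\pi_j}=\gamma\sum_{i\le j}\frac{\pi_i}{\pi_j}-(1-\gamma)\sum_{i>j}\frac{\pi_i}{\pi_j}
$$
is nonincreasing in $a$ and increasing in $\gamma$. The function $\tau_\gamma(a)$ is continuous. When one of its two arguments varies, $\chi$ changes at only finitely many points. So (16) and Step 2 show that $\tau_\gamma(a)$ is nonincreasing in $a$ and nondecreasing in $\gamma$. The weights (5) vanish at $\gamma=0$ and $\gamma=1$. Thus $\tau_0=0$ and $\tau_1=1$, and all values lie in $[0,1]$.

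*Step 4: the location of the limit.* For $m<8$ the bound is trivial if $C$ is large. Let $m\ge8$, fix $W$, and put $m'=m-1$ and $n'=\max(n_0,n_1)-1$.

Arrange the kernel values outside $W$ in an $n'\times m'$ matrix. Sorting the larger group makes all its columns weakly decreasing. Add $n'-m'$ zero columns and apply the permanent theorem. It gives real numbers $x_1,\dots,x_{m'}$ with
$$
\mathbb E^*\Big[\prod_{k=2}^m(t+h(W_k))\Bigm|W_1=W\Big]=\prod_{k=1}^{m'}(t+x_k).
$$
The left side has no real zero outside $[-1,0]$, so $x_k\in[0,1]$. Consequently $P_W(\lambda)=\prod_k(1+\lambda(x_k-a))$.

Comparing coefficients shows that the $x_k$ have mean $\hat\theta_W$, and that
$$
V_0:=\sum_k(x_k-\hat\theta_W)^2=\frac{(m'n's_W)^2-\sum_{i,j}(h_{ij}-\hat\theta_W)^2}{n'(n'-1)}=(m's_W)^2+O(1).
$$
Here $h_{ij}$ are the entries of the $n'\times m'$ matrix, and we used $s_W^2\le2/m'$.

Let $a$ be any solution of $K_W(a)=\gamma$. Lemma 2 applies with $S=m'(\hat\theta_W-a)$ and $V=V_0+S^2/m'$. Since $|S|\le m'$,
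$$
V_0\le V\le V_0+|z|\sqrt{V+1}+1+z^2/2 .
$$
Hence $0\le\sqrt{V+1}-\sqrt{V_0}\le2+2|z|$. Lemma 2 and the first inequality of Lemma 1 now give
$$
|a-(\hat\theta-zs)|\le C(1+z^2)/m .
$$

Let $a_-$ and $a_+$ be the smallest and the largest such solution over all $W$. For $a\le a_-$, all weights equal $(1-\gamma)J_W^-$. By Step 1, $1-\tau_\gamma(a)$ is then a constant multiple of $(1-a)^{-m}$. Similarly, $\tau_\gamma(a)$ is a constant multiple of $a^{-m}$ for $a\ge a_+$. As $0\le\tau_\gamma\le1$, we conclude that
$$
1-\tau_\gamma(a)\le e^{-m(a_--a)}\quad(a\le a_-),\qquad \tau_\gamma(a)\le e^{-m(a-a_+)}\quad(a\ge a_+).
$$
This proves the tail bound. $\square$

## C Proof for Section 5

The proof uses analytic continuation, a method applied to similar tests by Linnik [14]. Each ordering of the design points continues to its own algebraic constraint on the power function, and there are too many such constraints.

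**Proof of Theorem 3.** Let $\tau(x,i)\in[0,1]$ be the test, where $x\in\mathbb R^{pn}$ and $i\in\{0,1\}^n$. Average $\tau(\cdot,i)$ over the cube with centre $x$ and side $1/j$. Let $\bar\tau(x,i)$ be the limit of these averages along a fixed free ultrafilter on the integers $j$. By Lebesgue's differentiation theorem, $\bar\tau=\tau$ almost everywhere. Put
$$
u_\beta(x)=\sum_i(\bar\tau(x,i)-\gamma)\prod_{l=1}^n\eta_\beta(x_l)^{i_l}(1-\eta_\beta(x_l))^{1-i_l}.
$$

Let $q$ be a probability measure with finite support in $\mathbb R^p\setminus\{0\}$, and suppose the support contains the first unit vector and its negative. We show that
$$
\int u_\beta\,dq^{\otimes n}=0\qquad\text{for all }\beta. \tag{17}
$$

*Step 1: many orderings.* Fix $x_0$ outside the support of $q$. For a generic direction of $\beta$, $A_2(\beta,q)\to1$ as $\|\beta\|\to\infty$. So there is an open ball $O$ such that, on its closure, $A_2(\beta,q)>a$ and the ordering of $\operatorname{supp}q\cup\{x_0\}$ by $\beta^Tx$ is strict and constant.

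Since $p\ge2$, we can choose pairwise nonproportional $\beta_0,\dots,\beta_n\in O$. There is a finite set $E$ on which they induce $n+1$ different strict orderings. Indeed, take $0$ and, for each $k<l$, a generic vector $e$ with $\beta_k^Te>0>\beta_l^Te$.

Let $r$ be uniform on $x_0+\rho E$. For small $\rho>0$ and all $\beta\in O$, we have $A_2(\beta,r)<a$, because $A_2(\beta,r)\to1/2$ uniformly. Moreover, every point of $x_0+\rho E$ then occupies the same position as $x_0$ relative to $\operatorname{supp}q$.

*Step 2: a common root.* For $t>0$, the sign of $A_2(\beta,(q+tr)/(1+t))-a$ is that of
$$
\iint\big(\psi(\beta^Tx,\beta^Tx')-a\big)(1-\eta_\beta(x))\,\eta_\beta(x')\,d(q+tr)(x)\,d(q+tr)(x').
$$
Replace $\beta$ by $\beta_k$ inside $\psi$ only. This does not change the expression for $\beta$ near $\beta_k$, and it gives a quadratic
$$
Q_k(\beta,t)=c_0(\beta)+c_1(\beta)t+c_{2,k}(\beta)t^2
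$$
whose coefficients are real analytic on all of $\mathbb R^p$. By Step 1, $c_0$ and $c_1$ do not depend on $k$, and $c_0>0>c_{2,k}$ near $\beta_k$.

For $l\ne k$, the difference $c_{2,k}(\beta_k)-c_{2,l}(\beta_k)$ is positive. It is the sum of $r(\{x\})r(\{x'\})|\eta_{\beta_k}(x)-\eta_{\beta_k}(x')|$ over the pairs that $\beta_k$ and $\beta_l$ order differently.

Put $\Pi(\beta,t)=\int u_\beta\,d(q+tr)^{\otimes n}$. This is a polynomial in $t$ of degree at most $n$, with real analytic coefficients. For $\beta$ near $\beta_k$, the quadratic $Q_k(\beta,\cdot)$ has a unique positive root $t^*$. We claim that $\Pi(\beta,t^*)=0$.

To see this, spread each atom of $q$ and $r$ uniformly over the cube of side $1/j$ centred at it. The coefficients of the corresponding quadratic converge to those of $Q_k$. So for large $j$ it has a positive root $t_j$, and $t_j\to t^*$. The mixture with weight $t_j$ belongs to $\mathcal Q$ and has $A_2=a$. The rejection probability there is $\gamma$. Passing to the limit along the ultrafilter, and using the continuity of $\eta_\beta$, proves the claim.

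*Step 3: continuation.* Consider the resultant of $\Pi(\beta,\cdot)$ and $Q_k(\beta,\cdot)$, with formal degrees $n$ and 2. It is analytic in $\beta$ and vanishes near $\beta_k$. So it vanishes on $\mathbb R^p$.

By Step 2, for $\beta$ outside a null set we have $c_0(\beta)\ne0$, and the numbers $c_{2,k}(\beta)$ are nonzero and distinct. For such $\beta$, the polynomial $\Pi(\beta,\cdot)$ shares a complex root with each $Q_k(\beta,\cdot)$. Two different quadratics could only have the common root $t=0$, which $c_0(\beta)\ne0$ excludes. Thus $\Pi(\beta,\cdot)$ has $n+1$ distinct roots and vanishes identically. Setting $t=0$ and using continuity in $\beta$ proves (17).

By continuity and homogeneity in the weights, (17) extends to $q=\sum_{l=1}^nw_l\delta_{x_l}$ with arbitrary nonzero points $x_l$ and weights $w_l\ge0$. The coefficient of $w_1\cdots w_n$ shows that the symmetrization of $u_\beta$ vanishes at $(x_1,\dots,x_n)$. Since $\bar\tau=\tau$ almost everywhere, the rejection probability equals $\gamma$ for every design with a density. $\square$
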